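# MINIMAX REGRESSION UNDER AN ARBITRARY AND UNKNOWN DIFFERENTIAL EQUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A function with $s$ derivatives in $d$ variables can be learned from $n$ noisy values with squared error $n^{-2s/(2s+d)}$. Physics-informed regression tries to do better by using a partial differential equation that the function satisfies. The gain is understood for particular known equations, but has remained open for general ones. We determine the worst-case exponent over all linear equations with smooth variable coefficients and a nowhere vanishing leading part. Every such equation, whatever its type, permits the rate $n^{-2s/(2s+d-1)+o(1)}$, and this rate is attainable even when all of its coefficients are unknown functions. When the equation holds only approximately, we obtain the sharp worst-case exponent at every level of modeling error. The main step is a bound on the number of independent approximate solutions of an arbitrary differential operator, proved by induction on scales in phase space. The bound also gives polynomial gains for rough coefficients and for unknown nonlinear equations.

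## 1 INTRODUCTION

Physics-informed regression supplements noisy values of a function with the knowledge that it nearly solves a partial differential equation (PDE) $Pu=f$. A typical estimator minimizes

$$\frac1n\sum_{i=1}^n (Y_i-u(X_i))^2+\lambda_1\|u\|_{H^s}^2+\lambda_2\|Pu-f\|^2$$

over a kernel space or a class of networks (Raissi et al., 2019; Doumèche et al., 2024). The basic statistical question is how much the equation improves on the rate $n^{-2s/(2s+d)}$ that smoothness already provides.

The available answers depend on the form of $P$. Doumèche et al. (2024) control the error by an effective dimension and compute a speed-up for $P=d/dx$. For other operators, Doumèche et al. (2025) estimate that dimension numerically. Doumèche (2026) finds minimax rates, up to logarithms, for classes of elliptic and hyperbolic equations with constant coefficients. For those classes, an exact equation lowers the dimension from $d$ to $d-1$, which reflects the freedom left in the boundary or initial data.

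This explanation does not extend to general equations. A smooth equation can change type, be ill posed, or have nonzero compactly supported solutions (Pliś, 1961). Variable coefficients also rule out diagonalization by the Fourier transform. In applications, the coefficients are often unknown as well, and a single solution need not identify them.

We ask whether every equation saves a dimension, and whether the learner must know the equation to benefit. For a family $\mathcal U$ of candidate equations, we measure modeling error by

$$\operatorname{Res}_{\mathcal U}(u):=\inf_{(P,f)\in\mathcal U}\|Pu-f\|.$$

The square of this quantity is the compatibility loss of Anonymous (2027). The family may be a single equation, or it may contain all equations of a given order whose coefficients obey given derivative bounds. App. B discusses the earlier work in more detail.

**Contributions.** First, we give a risk floor at each level of modeling error (Sec. 2). Second, we bound the dimension of any space of approximate solutions, without assumptions on the type of the operator. This also bounds the effective dimension of the physics-informed kernel (Sec. 3.1). Third, we attain the floor up to a factor $n^{o(1)}$ for every smooth family, without knowing the equation or the modeling error (Sec. 3.2). Fourth, we extend the gain to rough coefficients and nonlinear equations (Sec. 4).

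## 2 THE WORST-CASE RISK FLOOR

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain with $d\ge2$, and let $s\ge m\ge1$ be integers. Write $\|\cdot\|$ for the $L^2$ norm. We observe $n$ independent pairs

$$Y_i=u^\star(X_i)+\sigma Z_i,\qquad Z_i\sim N(0,1),$$

where $\sigma>0$ is fixed and $Z_i$ is independent of $X_i$. The density of $X_i$ on $\Omega$ is bounded above and away from zero.

An *equation* is a pair $(P,f)$ with real coefficients and source, defined on $\mathbb R^d$, such that

$$P=\sum_{|\alpha|\le m}a_\alpha(x)\partial^\alpha,\qquad \max_{|\alpha|=m}|a_\alpha(x)|\ge1\quad(x\in\Omega).\tag{1}$$

Condition (1) fixes the scale of the residual and says that the order is $m$ everywhere. It places no restriction on the type of the equation. A family $\mathcal U$ is *smooth* if, for each $\beta$, its coefficients and sources are uniformly bounded in $W^{\beta,\infty}(\mathbb R^d)$. For a modeling error $\Delta\ge0$, define

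$$\mathcal F(\mathcal U,\Delta):=\{u:\ \|u\|_{H^s(\Omega)}\le1,\ \|u\|_\infty\le1,\ \operatorname{Res}_{\mathcal U}(u)\le\Delta\}.$$

The relevant rate is

$$r_n(\Delta):=\begin{cases}n^{-2s/(2s+d-1)}, & \Delta\le n^{-s/(2s+d-1)},\\[2pt] (\Delta^{1/m}/n)^{2s/(2s+d-1+s/m)}, & n^{-s/(2s+d-1)}\le\Delta\le n^{-(s-m)/(2s+d)},\\[2pt] n^{-2s/(2s+d)}, & \Delta\ge n^{-(s-m)/(2s+d)}.\end{cases}$$

**Theorem 1 (Risk floor).** *If $\mathcal U$ contains the equation $\partial_1^mu=0$, there is $c>0$ such that, for all $n$ and $\Delta$,*

$$\inf_{\hat u}\sup_{u^\star\in\mathcal F(\mathcal U,\Delta)}\mathbb E\|\hat u-u^\star\|^2\ge c\,r_n(\Delta).$$

The proof is a standard hypercube construction. The next section shows that no smooth equation, and no smooth family of equations, has a worse exponent than this example.

## 3 APPROXIMATE SOLUTIONS AND ATTAINABLE RATES

### 3.1 Counting Approximate Solutions

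There are about $\Lambda^d$ independent functions of frequency at most $\Lambda$. Our central result limits how many of them can also have a small residual.

**Theorem 2 (Dimension of approximate solution spaces).** *Let $P$ satisfy (1), with coefficients of norm at most $B$ in $W^{\beta,\infty}(\mathbb R^d)$ for an integer $\beta\ge1$. Let $\Lambda\ge1$ and $\eta\ge0$. Suppose that $V\subset H^m(\Omega)$ is a linear subspace on which*

$$\|u\|_{H^m}\le\Lambda^m\|u\|,\qquad\|Pu\|\le\eta\|u\|.$$

*Then, for every $\varepsilon>0$, there is $C=C(\Omega,m,\beta,B,\varepsilon)$ such that*

$$\dim V\le C\min\Big\{\Lambda^d,\ \Lambda^{d-1+\varepsilon}\big(\Lambda^{m/(m+\beta)}+\eta^{1/m}\big)\Big\}.$$

In a smooth family we can take $\beta$ arbitrarily large, which gives

$$\dim V\le C_\varepsilon\,\Lambda^{d-1+\varepsilon}\min\{\Lambda,\ 1+\eta^{1/m}\}.\tag{2}$$

Up to $\Lambda^\varepsilon$, this is the count for $\partial_1^m$.

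The difficulty is that the principal symbol describes $P$ only up to errors of size $\Lambda^{m-1}$, while $\eta$ may be of order one. Lower-order terms can therefore decide the count. Our proof shows that approximate solutions concentrate near algebraic hypersurfaces in phase space. We cut these hypersurfaces into patches, flatten each patch by a unitary change of variables, and rescale. This produces smaller instances of the same problem. The identity expressing $a_\alpha$ as an $m$-fold commutator of $P$ with the coordinates survives every change of variables, and it prevents the rescaled operator from degenerating. Each round shrinks the excess of the exponent over $d-1$ by a fixed factor.

**Corollary 1 (Effective dimension of the physics-informed kernel).** *Let $P$ belong to a smooth family, and suppose $(d-1)/s+1/m<2$. For $0<\lambda_1\le1$ and $\lambda_2>0$, let $\theta_j$ be the eigenvalues in $L^2(\Omega)$ of the form $\lambda_1\|u\|_{H^s}^2+\lambda_2\|Pu\|^2$. For every $\varepsilon>0$,*

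$$\sum_j\frac1{1+\theta_j}\le C_\varepsilon\,\lambda_1^{-(d-1)/(2s)-\varepsilon}\big(1+\lambda_2^{-1/(2m)}\big).$$

### 3.2 Learning without Knowing the Equation

The constant in (2) is uniform over the family. We can therefore fit a small linear model for each candidate equation and let held-out data choose among the fits.

Let $\Delta_{\max}\ge1$ bound $\operatorname{Res}_{\mathcal U}$ on the unit ball of $H^s$. For each trial value $\Delta=2^jn^{-1/2}\le2\Delta_{\max}$ with $j\ge0$, set $\delta:=r_n(\Delta)^{1/2}$ and proceed as follows.

1. Take a minimal $\delta$-net $\mathcal U_\delta\subset\mathcal U$ for the supremum norm of the coefficients and sources on $\Omega$.
2. For $e=(P,f)\in\mathcal U_\delta$, let $u_e$ minimize $\|Pu-f\|$ on the unit ball of $H^s$. Let $V_e$ be spanned by the eigenfunctions with eigenvalue at most one of the form
$$q_e(u):=\delta^2\|u\|_{H^s}^2+\Big(\frac{\delta}{\Delta+\delta}\Big)^2\|Pu\|^2.$$
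3. Fit least squares over $V_e+\mathbb Ru_e$ on the first half of the sample, and clip the fit to $[-1,1]$.

Among all these fits, let $\hat u$ have the smallest squared error on the second half of the sample.

**Theorem 3 (Minimax rate under an unknown equation).** *For every smooth family $\mathcal U$ and every $\varepsilon>0$, there is $C$ such that, for all $n\ge2$ and $\Delta\ge0$,*

$$\sup_{u^\star\in\mathcal F(\mathcal U,\Delta)}\mathbb E\|\hat u-u^\star\|^2\le C\,n^\varepsilon\,r_n(\Delta).$$

Theorems 1 and 3 identify the worst-case exponent. An exact equation always saves at least one dimension. An approximate equation gives a polynomial gain whenever $\Delta$ is polynomially smaller than $n^{-(s-m)/(2s+d)}$. The worst-case exponent is the same for known and unknown equations, and the coefficients need not be identifiable.

## 4 ROUGH COEFFICIENTS AND NONLINEAR EQUATIONS

For one known equation with $W^{\beta,\infty}$ coefficients and $\Delta=0$, the proof of Theorem 3 gives the rate in dimension $d-1+m/(m+\beta)$, up to $n^\varepsilon$. Even Lipschitz coefficients thus give a polynomial gain. For an unknown equation, some additional smoothness is necessary. Every $u\in W^{s,\infty}$ solves $\partial_1^mu=f$ for some $f\in W^{s-m,\infty}$.

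The finite-smoothness count also applies to linearizations of nonlinear equations. Write $j^mu:=(\partial^\alpha u)_{|\alpha|\le m}$. Let $\mathcal G$ be a family of real functions $F(x,J)$ whose derivatives of each order $k\ge0$ are uniformly bounded. Suppose that

$$\max_{|\alpha|=m}|\partial F/\partial J_\alpha|\ge1\qquad(x\in\Omega,\ |J|_\infty\le1).$$

**Theorem 4 (Unknown nonlinear equations).** *Let $s\ge2m$. Let $\mathcal F$ consist of the functions whose derivatives of orders $0,\dots,s$ are bounded by one on $\mathbb R^d$ and which solve $F(x,j^mu)=0$ on $\Omega$ for some $F\in\mathcal G$. For every $\varepsilon>0$,*

$$\inf_{\hat u}\sup_{u^\star\in\mathcal F}\mathbb E\|\hat u-u^\star\|^2\le C_\varepsilon\,n^{-2s/(2s+d-1+m/s)+\varepsilon}.$$

## 5 CONCLUSION

A smooth linear PDE with a nonvanishing leading part removes one dimension from nonparametric regression. The gain requires neither a well-posed boundary problem nor knowledge of the coefficients. At every level of modeling error, $\partial_1^mu=0$ has the worst exponent among such equations of order $m$.

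## APPENDIX TABLE OF CONTENTS

- A Notation
- B Related Work
- C Extended Theory in Phase Space
- D Proofs of Formal Statements
- E Limitations

## A NOTATION

| Symbol | Meaning |
|---|---|
| $z=(x,\xi)$, $B_r$ | Point of $\mathbb R^{2d}$; ball of radius $r$ about its origin |
| $x',\xi'$ | Coordinates $2,\dots,d$ of $x$ and $\xi$ |
| $\mathscr S$ | Schwartz functions on $\mathbb R^d$ |
| $S_L$ | Smooth symbols with $\lvert\partial^\alpha b(z)\rvert\le C_\alpha(1+\lvert z\rvert)^L$ for all $\alpha$ |
| $\operatorname{ad}_T^\alpha P$ | $\operatorname{ad}_{T_1}^{\alpha_1}\cdots\operatorname{ad}_{T_d}^{\alpha_d}P$, where $\operatorname{ad}_TP=TP-PT$ |
| $\lesssim$, $\asymp$ | Comparison up to constants that are uniform over the family considered |

A set of symbols is *bounded* in $S_L$ if the constants $C_\alpha$ can be chosen uniformly.

## B RELATED WORK

**Rates under a known equation.** The closest result is that of Doumèche (2026), which gives type-specific rates for constant-coefficient classes and a modeling-error threshold whose form is common to all linear equations. The preprint arXiv:2612.37278 also studies minimax rates under an approximate law. To our knowledge, the dimension $d-1$ had not been established for variable-coefficient operators of arbitrary type, even when the operator is known.

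**Unknown equations.** Goldenshluger and Nemirovski (1997) and Ostrovskii (2024) estimate signals of one variable that obey an unknown constant-coefficient differential inequality or recurrence. Nickl et al. (2020) allow unknown coefficient fields in well-posed elliptic problems with given boundary data. Anonymous (2027) minimizes the residual over a family and studies local recovery. We use that functional to define our classes.

**Phase-space methods.** Cutting phase space, straightening by canonical transformations, and rescaling go back to Beals and Fefferman (1973) and to the work of Fefferman and Phong (see Fefferman, 1983). Hager and Sjöstrand (2008) count small singular values through sublevel volumes of the principal symbol. Lemma 2 is a standard wave-packet estimate (Tataru, 2004). The derivative bound in Lemma 4 follows Gromov (1987) and Kurdyka and Pawłucki (1997). What we add is the induction that reaches the exponent $d-1$ for every operator.

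## C EXTENDED THEORY IN PHASE SPACE

### C.1 Standard Tools

For $0<h\le1$, the Weyl quantization of a symbol $b$ is

$$\operatorname{Op}_h(b)u(x):=(2\pi h)^{-d}\iint e^{i(x-y)\cdot\xi/h}\,b\big(\tfrac{x+y}2,\xi\big)u(y)\,dy\,d\xi.$$

Its formal adjoint is $\operatorname{Op}_h(\bar b)$. The coherent state at $z=(x,\xi)$ is

$$\varphi^h_z(y):=(\pi h)^{-d/4}e^{i\xi\cdot y/h-|y-x|^2/(2h)}.$$

We use five published facts.

**(T1) Continuity** (Zworski, 2012, Ch. 4). If $b$ ranges over a bounded subset of $S_L$, the operators $\operatorname{Op}_1(b)$ are equicontinuous on $\mathscr S$.

**(T2) Resolution of the identity** (Folland, 1989, Ch. 1). The positive operators

$$A^h_E:=(2\pi h)^{-d}\int_E\langle\cdot,\varphi_z^h\rangle\varphi_z^h\,dz$$

satisfy $A^h_E+A^h_{E^c}=I$ and $\operatorname{tr}A^h_E=(2\pi h)^{-d}|E|$. For a unit vector $v$, the probability measure $E\mapsto\langle A^h_Ev,v\rangle$ is its *Husimi measure* at scale $h$.

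**(T3) Affine covariance** (Folland, 1989, Chs. 2 and 4). Let $\Phi(\zeta)=z_0+\sqrt c\,M\zeta$ with $M$ symplectic, and set $h':=h/c$. There is a unitary $U$, bijective on $\mathscr S$, such that $U^*\operatorname{Op}_h(b)U=\operatorname{Op}_{h'}(b\circ\Phi)$. The Husimi measure of $U^*\varphi_z^h$ at scale $h'$ is Gaussian, with mean $\Phi^{-1}(z)$ and covariance at most $h\|D\Phi^{-1}\|^2I$. If $M$ is also orthogonal, then $U^*\varphi^h_z$ equals $\varphi^{h'}_{\Phi^{-1}(z)}$ up to a phase.

**(T4) Egorov's theorem** (Zworski, 2012, Theorem 11.1 and its proof). Let $H_t$, $0\le t\le1$, be smooth real Hamiltonians that are supported in a fixed ball and bounded in $S_0$. Let $\kappa$ be the time-one map of $\dot x=\partial_\xi H_t$, $\dot\xi=-\partial_xH_t$. The time-one propagator $U$ of $\operatorname{Op}_h(H_t)$ is unitary and bijective on $\mathscr S$. For $b$ bounded in $S_L$,

$$U^*\operatorname{Op}_h(b)U=\operatorname{Op}_h(b\circ\kappa+h\tilde b),$$

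where $\tilde b$ is bounded in $S_0$. The bounds depend only on the ball and on the bounds for $H_t$ and $b$.

**(T5) Semialgebraic sets** (van den Dries, 1998, Chs. 3, 4 and 7; Yomdin and Comte, 2004, Ch. 5). For each $k$, finitely many semialgebraic sets and functions admit a compatible $C^k$ cell decomposition, with complexity bounded in terms of $k$ and the input complexity. The frontier of a nonempty semialgebraic set has smaller dimension than the set. A set of bounded complexity and dimension at most $j$, lying in a fixed cube, is covered by $O(\ell^{-j})$ balls of radius $\ell\le1$.

### C.2 The Phase-Space Bound

A *configuration* is a tuple $(h,P,T_1,\dots,T_d,\Gamma)$ consisting of a scale $0<h\le1$ and operators on functions on $\mathbb R^d$. A family of configurations is *admissible* if there are an integer $K\ge1$ and a constant $c_0>0$ for which the following hold uniformly.

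- **(A1)** We have $P=\operatorname{Op}_h(p)$, $T_j=\operatorname{Op}_h(t_j)$, and $\operatorname{ad}_T^\alpha P=\operatorname{Op}_h(b_\alpha)$ for $|\alpha|=m$. The symbols $h^Kp$, $t_j$ and $b_\alpha$ are bounded in $S_m$.
- **(A2)** We have $\max_{|\alpha|=m}|b_\alpha(z)|\ge c_0$ on $B_2$.
- **(A3)** We have $0\le\Gamma\le I$ and $\|\Gamma^{1/2}P^*v\|\le\|v\|$ for all $v\in\mathscr S$.

In the application, $\Gamma$ is essentially the projector onto a space of approximate solutions. Its mass in a set $E$ is

$$\mathfrak m(E):=\operatorname{tr}(\Gamma A^h_E)=(2\pi h)^{-d}\int_E\langle\Gamma\varphi^h_z,\varphi^h_z\rangle\,dz.$$

This is a positive measure, and trivially $\mathfrak m(B_1)\lesssim h^{-d}$.

**Theorem 5 (Phase-space mass of approximate solutions).** *For every admissible family and every $\varepsilon>0$, we have $\mathfrak m(B_1)\lesssim h^{-(d-1)-\varepsilon}$.*

## D PROOFS OF FORMAL STATEMENTS

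Apps. D.1–D.4 prove the statements of the main text, using Theorem 5. Apps. D.5 and D.6 prove Theorem 5 from (T1)–(T5) alone.

A direct calculation shows that $\delta=r_n(\Delta)^{1/2}$ solves

$$n\delta^2=N(\delta):=\delta^{-(d-1)/s}\min\Big\{\delta^{-1/s},\ \max\{1,(\Delta/\delta)^{1/m}\}\Big\}.\tag{3}$$

In particular, $n^{-1/2}\le\delta\le1$.

### D.1 The Risk Floor

*Proof of Theorem 1.* Let $\delta$ solve (3). Set $\Lambda:=\delta^{-1/s}$, and write $N(\delta)=\Lambda_0\Lambda^{d-1}$, so that $1\le\Lambda_0\le\Lambda$. Divide a fixed cube in $\Omega$ into $\lceil\Lambda_0\rceil$ parts along $x_1$ and $\lceil\Lambda\rceil$ parts along each other axis.

If $\Delta>\delta$, put a rescaled smooth bump of height $c\delta$ in each cell. If $\Delta\le\delta$, then $\Lambda_0=1$, and we use bumps that depend only on $x'$. Any sum $u$ of distinct bumps has $\|u\|_{H^s}\lesssim c\delta\Lambda^s=c$. In the first case $\|\partial_1^mu\|\lesssim c\delta\Lambda_0^m\le c\Delta$, and in the second case $\partial_1^mu=0$. For small $c$, all these sums lie in $\mathcal F(\mathcal U,\Delta)$.

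There are $\asymp N(\delta)$ bumps with disjoint supports, each of squared norm $\asymp c^2\delta^2/N(\delta)=c^2/n$. Two sums that differ in one bump therefore have bounded Kullback–Leibler divergence. Assouad's lemma gives risk $\gtrsim N(\delta)/n=\delta^2$. ∎

### D.2 Counting Approximate Solutions

*Proof of Theorem 2.* We complexify $V$, and we may assume that $\Lambda$ is large and $\varepsilon$ is small. Interpolation gives $\|u\|_{H^1}\lesssim\Lambda\|u\|$ on $V$. The Weyl bound for the Neumann Laplacian then gives $\dim V\lesssim\Lambda^d$. It remains to treat $\eta\le\Lambda^m$.

*Smoothing the coefficients.* Choose a dyadic $\ell_+$ with $\ell_+^{-1}\asymp\Lambda^{m/(m+\beta)}+\eta^{1/m}\lesssim\Lambda$. Convolve the coefficients at scale $\ell_+$ with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,\beta-1$ vanish. The new coefficients $\tilde a_\alpha$ are within $O(\ell_+^\beta)$ of the old ones, and their derivatives of order $k$ are $O(\ell_+^{-k})$. The resulting operator $\tilde P$ satisfies (1) with $1/2$ in place of $1$. On $V$,

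$$\|\tilde Pu\|\lesssim(\eta+\ell_+^\beta\Lambda^m)\|u\|\lesssim\ell_+^{-m}\|u\|.\tag{4}$$

*Localizing.* Take a Whitney decomposition of $\Omega$ into dyadic cubes $Q$, with centers $x_Q$ and diameters $\ell_Q\asymp\operatorname{dist}(Q,\partial\Omega)$, such that the ball of radius $3\ell_Q$ about $x_Q$ lies in $\Omega$. Subdivide the cubes of side larger than $\ell_+$ into cubes of side $\ell_+$. Discard the cubes of side smaller than $\Lambda^{-1-\varepsilon}$.

There remain $O(\ell_+^{-d})$ cubes of side $\ell_+$, and $O(\ell^{-(d-1)})$ cubes of each smaller side $\ell$. Hence

$$\sum_Q\ell_Q^{d-1}\lesssim\ell_+^{-1}+\log\Lambda.\tag{5}$$

Let $u\mapsto\tilde u$ be the extension operator of Stein (1970, Ch. VI), which is bounded from $H^k(\Omega)$ to $H^k(\mathbb R^d)$ for every integer $k\ge0$. Define

$$E_Q:V\to L^2(\mathbb R^d),\qquad E_Qu(y):=\ell_Q^{d/2}\,\tilde u(x_Q+\ell_Qy).$$

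Fix a smooth cutoff $\chi$ that equals one on $|y|\le2$ and is supported in $|y|<3$. With $\Lambda_1:=\Lambda^{1+2\varepsilon}$, set

$$h_Q:=\frac1{2\ell_Q\Lambda_1},\qquad P_Q:=\chi(y)\sum_\alpha\ell_Q^{m-|\alpha|}\tilde a_\alpha(x_Q+\ell_Qy)\,\partial_y^\alpha,\qquad T_j:=y_j,\qquad\Gamma_Q:=c_1E_QE_Q^*.$$

Here $V$ carries the $L^2(\Omega)$ inner product, and $h_Q\lesssim\Lambda^{-\varepsilon}$.

As $P,V,\Lambda,\eta,Q$ vary, these configurations form one admissible family. The coefficients of $P_Q$ have uniformly bounded derivatives of each order, and $\operatorname{ad}_T^\alpha P_Q$ is multiplication by $(-1)^m\alpha!\,\chi(y)\tilde a_\alpha(x_Q+\ell_Qy)$. This gives (A1) with $K=m$, and (A2). By (4), both $E_Q$ and $P_QE_Q$ are uniformly bounded. This gives (A3) for a small constant $c_1$.

*Comparing dimension with mass.* Let $g_Q$ be the $L^2$-normalized Gaussian proportional to $\exp(-|x|^2/(2\ell_Q^2h_Q))$. Put $u_x:=\tilde u\,g_Q(\cdot-x)$ and

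$$I_Q(u):=(2\pi)^{-d}\int_Q\int_{|k|\le\Lambda_1}|\widehat{u_x}(k)|^2\,dk\,dx.$$

After rescaling, the region of integration lies in $\{|y|\le\frac12,\ |\xi|\le\frac12\}\subset B_1$. Thus, for an orthonormal basis $(u_j)$ of $V$,

$$c_1\sum_jI_Q(u_j)\le\mathfrak m_Q(B_1).\tag{6}$$

The width of $g_Q$ is smaller than the side of $Q$. Plancherel's identity and Chebyshev's inequality therefore give

$$I_Q(u)\ge c\|u\|_{L^2(Q)}^2-\Lambda_1^{-2}\int_Q\|\nabla u_x\|^2\,dx.$$

Since $\|\nabla g_Q\|^2\asymp h_Q\Lambda_1^2$, the subtracted terms for all cubes of one size sum to at most

$$2\Lambda_1^{-2}\big(\|\nabla\tilde u\|^2+\|\nabla g_Q\|^2\|\tilde u\|^2\big)\lesssim\Lambda^{-\varepsilon}\|u\|^2.$$

There are $O(\log\Lambda)$ sizes.

The discarded cubes lie in a boundary layer of thickness $O(\Lambda^{-1-\varepsilon})$. Apply the fundamental theorem of calculus to $|u|^2$ in Lipschitz boundary charts. It bounds the integral of $|u|^2$ over this layer by $C\Lambda^{-1-\varepsilon}\|u\|\|u\|_{H^1}\lesssim\Lambda^{-\varepsilon}\|u\|^2$.

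It follows that $\sum_QI_Q(u)\gtrsim\|u\|^2$ on $V$. Combining (6), Theorem 5 and (5),

$$\dim V\lesssim\sum_Q(\ell_Q\Lambda_1)^{d-1+\varepsilon}\lesssim\Lambda_1^{d-1+\varepsilon}\big(\ell_+^{-1}+\log\Lambda\big).$$

Since $\varepsilon$ is arbitrary, this proves the theorem. ∎

*Proof of Corollary 1.* For $t\ge1$, apply (2) to the span of the eigenfunctions with $\theta_j\le t$. By interpolation, we may take $\Lambda=C(t/\lambda_1)^{1/(2s)}$ and $\eta=(t/\lambda_2)^{1/2}$. The count is at most the claimed bound times $t^a$, where

$$a=\frac{d-1}{2s}+\frac1{2m}+\varepsilon<1$$

for small $\varepsilon$. Now use $\sum_j(1+\theta_j)^{-1}=\int_0^\infty\#\{j:\theta_j\le t\}(1+t)^{-2}\,dt$. ∎

### D.3 Learning without Knowing the Equation

We need two standard risk bounds for targets with $\|u^\star\|_\infty\le1$. First, clipped least squares over a linear space $W$, computed from $\asymp n$ observations, has risk

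$$\lesssim\operatorname{dist}(u^\star,W)^2+\frac{\dim W\cdot\log n}n\tag{7}$$

(Györfi et al., 2002, Theorem 11.3). Second, least-squares selection among $M$ fixed functions $v_j$ bounded by one has risk

$$\lesssim\min_j\|v_j-u^\star\|^2+\frac{\log(2M)}n.\tag{8}$$

To verify (8), let $R_j$ be the mean of the excess loss $(Y-v_j(X))^2-(Y-u^\star(X))^2$. Its absolute moments of order $k\ge2$ are at most $k!\,C^kR_j$. By Bernstein's inequality, with probability at least $1-2e^{-t}$, every empirical excess loss is within $R_j/2+C(\log M+t)/n$ of $R_j$. Integrating over $t$ gives (8).

*Proof of Theorem 3.* The function $r_n$ is nondecreasing, $r_n(2\Delta)\lesssim r_n(\Delta)$, and $r_n(n^{-1/2})=r_n(0)$. We may therefore assume that $\Delta$ is one of the trial values.

For $u^\star\in\mathcal F(\mathcal U,\Delta)$, some $e=(P,f)\in\mathcal U_\delta$ has $\|Pu^\star-f\|\lesssim\Delta+\delta$. The same bound holds for $u_e$, so $q_e(u^\star-u_e)\lesssim\delta^2$. The form $q_e$ has discrete spectrum because $H^s$ embeds compactly in $L^2$. Expanding in its eigenfunctions gives

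$$\operatorname{dist}(u^\star-u_e,V_e)^2\le q_e(u^\star-u_e)\lesssim\delta^2.$$

On $V_e$ we have $\|u\|_{H^s}\le\delta^{-1}\|u\|$ and $\|Pu\|\le(1+\Delta/\delta)\|u\|$. Interpolation and (2), with $\Lambda=C\delta^{-1/s}$, give $\dim V_e\lesssim n^{\varepsilon/2}N(\delta)$. By (3) and (7), the fit for $e$ has risk $\lesssim n^\varepsilon\delta^2$.

The Kolmogorov–Tikhomirov entropy bound gives $\log|\mathcal U_\delta|\le C_\beta\delta^{-d/\beta}$ for every $\beta$. Every trial value has $\delta\ge n^{-1/2}$, and there are $O(\log n)$ trial values. The total number $M$ of fits thus satisfies $\log(2M)\lesssim n^\varepsilon$. Apply (8) conditionally on the first half of the sample, and use $r_n(\Delta)\ge1/n$. ∎

### D.4 Nonlinear Equations

*Proof of Theorem 4.* Put $d_*:=d-1+m/s$. We show that a subset of $\mathcal F$ of $L^2(\Omega)$ diameter at most $\delta\lesssim1$ splits into $\exp(C\delta^{-d_*/s-\varepsilon})$ sets of diameter at most $\delta/2$.

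The family $\mathcal G$ has a $\delta$-net of size $\exp(C\delta^{-\varepsilon})$ for the supremum norm on $\Omega\times\{|J|_\infty\le1\}$. Use it to split the subset into groups whose equations agree within $2\delta$. In one group, fix a function $u_0$ with equation $F_0$, and let $P$ be the linearization of $F_0$ at $u_0$. This operator satisfies (1), and its coefficients are bounded in $W^{s-m,\infty}$.

For $u$ in the group and $v:=u-u_0$, Taylor's formula gives $|Pv|\le2\delta+C|j^mv|^2$. The Gagliardo–Nirenberg inequality on $\Omega$ gives

$$\|v\|_{W^{m,4}}^2\lesssim\|v\|\,\|v\|_{W^{2m,\infty}}\lesssim\delta.$$

Hence $\|Pv\|\lesssim\delta$. Also $\|v\|_{H^s}\lesssim1$.

Let $V$ be spanned by the eigenfunctions of $c(\delta^2\|\cdot\|_{H^s}^2+\|P\cdot\|^2)$ with eigenvalue at most one. For a small constant $c$, every such $v$ is within $\delta/8$ of $V$. Theorem 2, with $\beta=s-m$, $\Lambda\asymp\delta^{-1/s}$ and $\eta\asymp1$, gives $\dim V\lesssim\delta^{-d_*/s-\varepsilon}$. The ball of radius $\delta$ in $V$ is covered by $17^{\dim V}$ balls of radius $\delta/8$. This yields the required splitting.

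Iterating over dyadic scales gives a $\delta$-net in $\mathcal F$ of logarithmic size $O(\delta^{-d_*/s-\varepsilon})$. Apply (8) to this net with $\delta=n^{-s/(2s+d_*)}$. ∎

### D.5 Auxiliary Lemmas

Let $W_z$ be the unitary in (T3) for $\Phi(\zeta)=z+\sqrt h\,\zeta$. We write $R=O_z(a)$ if $W_z^*RW_z=a\operatorname{Op}_1(b)$, with $b$ in a bounded subset of some $S_L$. By (T1), for each fixed $k$,

$$R_i=O_z(a_i)\ \ (1\le i\le k)\quad\Longrightarrow\quad\|R_1\cdots R_k\varphi_z^h\|\lesssim a_1\cdots a_k.\tag{9}$$

If $b$ is bounded in $S_m$, the mean value theorem gives $\operatorname{Op}_h(b)-b(z)=O_z(\sqrt h)$ for $z\in B_1$. If $\nabla b$ is bounded in $S_0$, this holds uniformly over all $z$.

**Lemma 1 (Transport of mass).** *Let $0\le\Gamma\le I$, let $U$ be unitary, and let $\mathfrak m'$ be the mass of $U^*\Gamma U$ at scale $h'$. Let $E$ be bounded. Suppose that for every $z\in E$, the Husimi measure of $U^*\varphi_z^h$ at scale $h'$ gives mass at most $\vartheta$ to the complement of $F$. Then*

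$$\mathfrak m(E)\le2\mathfrak m'(F)+2\vartheta(2\pi h)^{-d}|E|.$$

*Proof.* Put $\Gamma':=U^*\Gamma U$ and $G:=U^*(A_E^h)^{1/2}$. Then $\|G\|\le1$ and $\mathfrak m(E)=\|\Gamma'^{1/2}G\|_{\rm HS}^2$. Insert $I=A_F^{h'}+A_{F^c}^{h'}$ in front of $G$. Since $A^2\le A$ whenever $0\le A\le I$, the two parts satisfy

$$\|\Gamma'^{1/2}A_F^{h'}G\|_{\rm HS}^2\le\operatorname{tr}(\Gamma'A_F^{h'}),\qquad\|\Gamma'^{1/2}A_{F^c}^{h'}G\|_{\rm HS}^2\le\operatorname{tr}(A_{F^c}^{h'}U^*A_E^hU)\le\vartheta\operatorname{tr}A_E^h.$$

The triangle inequality completes the proof. ∎

**Lemma 2 (Propagation of coherent states).** *In the setting of (T4), for every $k$ and all $z,w$,*

$$|z-\kappa(w)|^k\,|\langle U\varphi_w^h,\varphi_z^h\rangle|\lesssim h^{k/2}.$$

*Proof.* Let $l$ be a real linear form of norm one, and put $L:=\operatorname{Op}_h(l)$. Then $l(z)-L=O_z(\sqrt h)$. The map $\kappa$ is the identity outside a fixed ball, so (T4) gives $U^*LU-l(\kappa(w))=O_w(\sqrt h)$. By the binomial theorem,

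$$l(z-\kappa(w))^k\langle U\varphi^h_w,\varphi^h_z\rangle=\sum_{j=0}^k\binom kj\Big\langle U\big(U^*LU-l(\kappa(w))\big)^j\varphi^h_w,\ \big(l(z)-L\big)^{k-j}\varphi^h_z\Big\rangle.$$

Each term is $O(h^{k/2})$ by (9). Choose $l$ in the direction of $z-\kappa(w)$. ∎

From now on, $\gamma:=h^{1/4}$.

**Lemma 3 (Concentration near hypersurfaces).** *Fix an admissible family and $\varepsilon>0$. There are constants $A,D$ with the following property. For each configuration with $h$ small, there are $O(h^{-2d\varepsilon})$ nonzero real polynomials of degree at most $D$ such that*

$$\langle\Gamma\varphi^h_z,\varphi^h_z\rangle\lesssim h$$

*at every $z\in B_1$ farther than $A\gamma$ from all their zero sets.*

*Proof.* Cover $B_1$ by $O(h^{-2d\varepsilon})$ cubes of side $h^\varepsilon$. On one cube, let $q$ be the Taylor polynomial of $p$ of degree $D_0:=2K+\lceil(K+1)/\varepsilon\rceil$. By (A1), for small $h$ we have $|\partial^\alpha(p-q)|\le1$ on the cube whenever $|\alpha|<2K$. Call $z\in\mathbb R^{2d}$ *regular* if

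$$\gamma^{|\alpha|}|\partial^\alpha q(z)|\le|q(z)|\qquad\text{for all }\alpha.$$

*Irregular points lie near a hypersurface.* Suppose $z$ is irregular, so that $q\ne0$. Consider the real polynomial

$$\prod_{0<|\alpha|\le D_0}\big(|q|^2-\gamma^{2|\alpha|}|\partial^\alpha q|^2\big).$$

It has bounded degree. It is nonzero because each factor has the same top-degree part as $|q|^2$.

On the closed ball of radius $A\gamma$ about $z$, equivalence of norms on polynomials gives $(A\gamma)^{|\alpha|}|\partial^\alpha q|\le C_{D_0}\max|q|$. Take $A\ge\max\{1,C_{D_0}\}$. Then a maximizer of $|q|$ on this ball is regular. Some factor is negative at $z$ and nonnegative at the maximizer, so it vanishes within distance $A\gamma$ of $z$.

*Regular points carry little mass.* Let $z\in B_1$ be a regular point of the cube. For $0<|\alpha|<2K$,

$$h^{|\alpha|/2}|\partial^\alpha p(z)|\le\gamma^{|\alpha|}|q(z)|+1\le\gamma|p(z)|+2.$$

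By (A1), the Taylor remainder of order $2K$ of $\zeta\mapsto p(z+\sqrt h\zeta)$ is bounded in $S_{m+2K}$. Therefore

$$P-p(z)=O_z\big(1+\gamma|p(z)|\big).\tag{10}$$

By (A2), choose $\alpha$ with $|\alpha|=m$ and $|b_\alpha(z)|\ge c_0$. Subtracting scalars does not change commutators. Hence $\operatorname{ad}_T^\alpha P$ is a signed sum of products, each with one factor $P-p(z)$ and $m$ factors of the form $T_j-t_j(z)$. By (9),

$$c_0-C\sqrt h\le\|\operatorname{Op}_h(b_\alpha)\varphi_z^h\|\lesssim h^{m/2}\big(1+\gamma|p(z)|\big).$$

For small $h$, this forces $\gamma|p(z)|\gtrsim h^{-1/2}$. Then (10) shows that $R:=I-P^*/\overline{p(z)}$ is $O_z(\gamma)$. Write

$$\varphi_z^h=P^*v+R^2\varphi_z^h,\qquad v:=\frac{(I+R)\varphi_z^h}{\overline{p(z)}}\in\mathscr S.$$

By (A3) and (9),

$$\|\Gamma^{1/2}\varphi_z^h\|\le\|v\|+\|R^2\varphi_z^h\|\lesssim|p(z)|^{-1}+\gamma^2\lesssim h^{1/2}.\qquad∎$$

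**Lemma 4 (Covering by patches).** *Given $A$, $D$ and $\varepsilon\in(0,\frac12)$, there is $C_1$ such that the following holds for small $\gamma$. Let $Z$ be the zero set of a nonzero real polynomial of degree at most $D$ on $\mathbb R^{2d}$. The points of $B_1$ within $A\gamma$ of $Z$ are covered by patches*

$$E=\big\{z_0+rM\zeta:\ \zeta=(x,\xi)\in B_{C_1},\ |\xi_1-\omega(x,\xi')|\le C_1\gamma/r\big\}.\tag{11}$$

*In each patch, $M$ is orthogonal and symplectic, $\omega$ is a real polynomial with degree and coefficients bounded by $C_1$, and $\gamma\le r\le C_1\gamma^\varepsilon$. The radii satisfy*

$$\sum_Er^{2d-2}\le C_1\gamma^{-2\varepsilon}.$$

*Proof.* Put $k:=\lceil1/\varepsilon\rceil$ and work in $(-2,2)^{2d}$. Outside a set of dimension at most $2d-2$, the set $Z$ is locally a $C^1$ hypersurface. Partition this part according to which coordinate of the normal is largest in absolute value, and apply (T5) with that coordinate placed last.

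This writes $Z$ as the union of a set $Z_0$ of dimension at most $2d-2$ and $O(1)$ graphs. Each graph is that of a $C^{k+2}$ function $g$ on an open set $W\subset\mathbb R^{2d-1}$, with $|\partial_ig|\le1$. After a further decomposition, each derivative of $g$ of order at most $k+2$ has constant sign on $W$. All these sets have bounded complexity.

Take a Whitney decomposition of $W$ into dyadic cubes $Q$ of side $\ell$, with $3Q\subset W$. Since $\dim\partial W\le2d-2$, (T5) shows that there are $O(\ell^{-(2d-2)})$ cubes of each side.

For $1\le|\alpha|\le k$, the function $\partial^\alpha g$ is convex or concave along every coordinate segment in $3Q$. A convex or concave function $\psi$ on $[-a,a]$ satisfies $|\psi'(0)|\le2\sup|\psi|/a$. Applying this through $k$ nested cubes between $3Q$ and $Q$ gives

$$|\partial^\alpha g|\lesssim\ell^{1-|\alpha|}\quad\text{on }Q,\qquad1\le|\alpha|\le k+1.$$

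Suppose first that $\ell\ge\gamma^{1-\varepsilon}$. Divide $Q$ dyadically into cubes of side $r\in[\gamma^\varepsilon\ell,2\gamma^\varepsilon\ell)$. On each of them, the Taylor polynomial of $g$ of degree $k$ has error $O(r^{k+1}\ell^{-k})=O(\gamma)$. After centering and rescaling by $r$, its coefficients are bounded. A symplectic signed permutation makes the graph coordinate $\xi_1$. Since $r\ge\gamma$, the $A\gamma$-neighborhood of this piece of the graph lies in a patch (11).

The patches from $Q$ contribute $(\ell/r)^{2d-1}r^{2d-2}\le\gamma^{-\varepsilon}\ell^{2d-2}$ to the sum. All such cubes together contribute $O(\gamma^{-\varepsilon}\log(1/\gamma))$.

The remaining cubes lie within $O(\gamma^{1-\varepsilon})$ of $\partial W$. The function $g$ is Lipschitz along the segment to a nearest point of $\partial W$. The remaining part of the graph thus lies within $O(\gamma^{1-\varepsilon})$ of the frontier of the graph. By (T5), the $O(\gamma^{1-\varepsilon})$-neighborhood of these frontiers and of $Z_0$ is covered by

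$$O\big(\gamma^{-(1-\varepsilon)(2d-2)}\gamma^{-2d\varepsilon}\big)=O\big(\gamma^{-(2d-2)-2\varepsilon}\big)$$

balls of radius $\gamma$. Each ball lies in a patch with $r=\gamma$ and $\omega=0$. These patches contribute $O(\gamma^{-2\varepsilon})$. ∎

### D.6 Induction on Scales

For $\theta>0$, let $\mathsf H(\theta)$ be the statement that every admissible family satisfies $\mathfrak m(B_1)\lesssim h^{-(d-1)-\theta}$.

**Lemma 5 (Mass of one patch).** *Assume $\mathsf H(\theta)$. Fix an admissible family and the constants of Lemma 4. For small $h$, every patch (11) that meets $B_1$ satisfies*

$$\mathfrak m(E)\lesssim r^{2d-2}\,h^{-(d-1)-3\theta/4}.$$

*Proof.* Put $\tau:=\gamma/r$, $h_1:=h/r^2$ and $h_2:=h_1/\tau=h/(r\gamma)$. Since $\gamma\le r\le1$,

$$\tau\le1,\qquad h\le h_1\le h_2,\qquad\sqrt{h_1}/\tau=h^{1/4},\qquad h^{3/4}\le h_2\le h^{1/2}.\tag{12}$$

We conjugate all operators of the configuration by three unitaries in turn. Write $\mathfrak m_1,\mathfrak m_2,\mathfrak m_3$ for the successive masses.

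*Zooming in.* Apply (T3) with $\Phi_1(\zeta):=z_0+rM\zeta$. The new scale is $h_1$. Since $M$ is orthogonal, $\mathfrak m(E)=\mathfrak m_1(E_1)$, where

$$E_1:=\{\zeta\in B_{C_1}:\ |\xi_1-\omega(x,\xi')|\le C_1\tau\}.$$

*Flattening.* Multiply $\omega$ by a fixed compactly supported cutoff that equals one on $|(x,\xi')|\le C_1$. Define

$$H_t(x,\xi):=-x_1\,\omega(tx_1,x',\xi').$$

With $\omega$ and its derivatives evaluated at $(tx_1,x',\xi')$, Hamilton's equations are

$$\dot x_1=0,\qquad\dot\xi_1=\omega+tx_1\partial_1\omega,\qquad\dot x'=-x_1\partial_{\xi'}\omega,\qquad\dot\xi'=x_1\partial_{x'}\omega.$$

They show that $\xi_1-t\,\omega(tx_1,x',\xi')$ is conserved. Trajectories that meet $B_{C_1}$ have bounded speed, so they stay in a fixed ball. Multiply $H_t$ by a fixed compactly supported cutoff that equals one near this ball.

Now (T4) applies at scale $h_1$. The map $\kappa$ is uniformly bi-Lipschitz, and the conservation law gives $|\xi_1|\le C_1\tau$ on $\kappa^{-1}(E_1)$. The $\tau$-neighborhood of $\kappa^{-1}(E_1)$ therefore lies in a slab

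$$E_2:=\{\zeta\in B_{C_2}:\ |\xi_1|\le C_2\tau\}.$$

For $z\in E_1$ and large $k$, Lemma 2 bounds the Husimi mass of $U^*\varphi_z^{h_1}$ outside $E_2$ by $C_k(\sqrt{h_1}/\tau)^{2k-2d}$. By (12), this is $O(h^d)$ for $k=3d$. Lemma 1 gives

$$\mathfrak m_1(E_1)\le2\mathfrak m_2(E_2)+O(1).$$

*Stretching.* Cover $E_2$ by $O(\tau^{-(d-1)})$ ellipsoids $\Phi_2(B_{1/2})$, where

$$\Phi_2(x,\xi):=\zeta_0+(x_1,\ \sqrt\tau\,x',\ \tau\xi_1,\ \sqrt\tau\,\xi'),\qquad\zeta_0\in E_2.$$

The linear part of $\Phi_2$ is $\sqrt\tau$ times a symplectic matrix, so (T3) applies with new scale $h_2$. The covariance in (T3) is at most $(h_1/\tau^2)I=h^{1/2}I$. Gaussian tails and Lemma 1 give

$$\mathfrak m_2(\Phi_2(B_{1/2}))\le2\mathfrak m_3(B_1)+O(1).$$

*Admissibility.* Consider all the final configurations, over all original configurations, patches and ellipsoids. They form one admissible family:

- The maps $\Phi_1$ and $\Phi_2$ have bounded offsets and linear parts of norm at most one. They preserve boundedness in $S_m$, as does (T4). Conjugation preserves commutators, and $h_2^{2K}\le h^K$. Thus (A1) holds with $2K$ in place of $K$.
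- The new commutator symbols are $b_\alpha\circ\Phi_1\circ\kappa\circ\Phi_2+O(h_1)$. The set $\Phi_1(\kappa(\Phi_2(B_2)))$ lies within $O(r)$ of $B_1$, and hence in $B_2$ for small $h$. Thus (A2) holds with $c_0/2$.
- Condition (A3) is invariant under conjugation by unitaries that are bijective on $\mathscr S$.

Now $\mathsf H(\theta)$ gives $\mathfrak m_3(B_1)\lesssim h_2^{-(d-1)-\theta}$, which absorbs the $O(1)$ terms. Summing over the ellipsoids and using (12),

$$\mathfrak m(E)\lesssim\tau^{-(d-1)}h_2^{-(d-1)-\theta}=h_1^{-(d-1)}h_2^{-\theta}\le r^{2d-2}h^{-(d-1)-3\theta/4}.\qquad∎$$

*Proof of Theorem 5.* The statement $\mathsf H(1)$ holds because $\Gamma\le I$. The same bound handles configurations with $h$ bounded away from zero.

Assume $\mathsf H(\theta)$ for some $\theta\in(0,1]$, and fix an admissible family and $\varepsilon\in(0,\frac12)$. By Lemma 3, the points of $B_1$ away from the zero sets have total mass $O(h^{-(d-1)})$. Cover the neighborhood of each zero set by Lemma 4, and apply Lemma 5 to each patch that meets $B_1$. This gives

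$$\mathfrak m(B_1)\lesssim h^{-(d-1)}+h^{-2d\varepsilon}\,\gamma^{-2\varepsilon}\,h^{-(d-1)-3\theta/4}.$$

Choosing $(2d+\frac12)\varepsilon=\theta/20$ proves $\mathsf H(4\theta/5)$. By induction, $\mathsf H((4/5)^j)$ holds for every $j$, which proves the theorem. ∎

## E LIMITATIONS

The upper and lower bounds differ by a factor $n^\varepsilon$, and the induction gives no useful control of the constant. The rate is sharp in the worst case over equations, and particular equations can do better. The estimator searches a net of equations, whose size is polynomial for a finite-dimensional family but is only bounded by $\exp(n^{o(1)})$ in general. We do not prove that the term $\Lambda^{m/(m+\beta)}$ in Theorem 2 or the correction $m/s$ in Theorem 4 is necessary.
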